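# $\sqrt K$ REGRET FOR PRIVATE RL WITH GENERAL FUNCTION APPROXIMATION REQUIRES RETAINING RAW USER DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`Priv-LazyGOLF` attains $\widetilde O(\sqrt K)$ regret under joint differential privacy for finite Bellman-complete classes of low Bellman–Eluder dimension. Its outputs are private, but its memory holds every trajectory. We show that, in the worst case, this is nearly unavoidable. We construct two-step MDPs of dimension $O(\log K)$ on which every learner with $\widetilde O(\sqrt K)$ regret admits a reconstruction attack, however large its memory. On one of these MDPs, with probability at least $1/3$, the memory at some episode determines a list of $\widetilde O(K)$ states that contains the exact states of $\widetilde\Omega(K)$ users. The attack uses no side information about any user.

We deduce a trade-off for learners that have unlimited differentially private storage, $B$ unprotected bits, and $w$ users exempt from protection. In dimension $O(\log^2K)$, with constant $\varepsilon$ and $\delta=K^{-2}$, their optimal regret is $\widetilde\Theta(K/\sqrt{1+B+w})$, for $B+w$ up to a constant fraction of $K$. Periodically restarting `Priv-LazyGOLF` attains this rate.

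## 1 INTRODUCTION

A service that learns from its users can leak their data through its recommendations or through its storage. Joint differential privacy (JDP) controls the first channel (Vietri et al., 2020). In tabular reinforcement learning (RL), the second can be closed too: a learner can store only randomized trajectories and still obtain $\widetilde O(\sqrt K)$ regret over $K$ episodes (Garcelon et al., 2021).

For general function approximation, He & Zhou (2026) obtained $\widetilde O(K^{3/5})$ regret under JDP and coverability. Anonymous (2026) then obtained $\widetilde O(\sqrt K)$ regret under bounded Bellman–Eluder dimension with `Priv-LazyGOLF`. That algorithm randomizes two decisions, when to switch and what to select, and computes both from an archive of raw trajectories. Anyone who reads the archive learns everything about every user. This raises a question:

*Can $\widetilde O(\sqrt K)$ regret be attained without keeping the users' data in recoverable form?*

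We show that in general it cannot. Our contributions are as follows.

**1. Low regret implies reconstruction.** Theorem 5.1 applies to every learner, with no assumption on privacy, memory or computation. On an explicit Bellman-complete family of dimension $O(\log^2K)$, regret at most $K/(64\sqrt m)$ forces the exact states of more than $m$ users into a list of size $\widetilde O(K^2/m)$ computed from the memory alone. This happens at some episode, with probability at least $1/3$, on the member of the family whose rewards are fair coins. For regret $\widetilde O(\sqrt K)$, dimension $O(\log K)$ suffices.

**2. The regret–retention trade-off.** Theorem 5.3 shows that private storage of any size cannot replace unprotected storage. Proposition 5.4 matches the bound up to logarithms, for constant $\varepsilon$ and $\delta=K^{-2}$. Thus erasing everything and restarting is an essentially optimal way to obey a retention limit.

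**3. Retention time is a separate obstacle.** Theorem 6.1 gives a family on which a JDP learner with polylogarithmic memory has $\widetilde O(\sqrt K)$ regret. Yet every learner whose whole memory protects each user after $w$ episodes, with $\delta\le1/(4K)$, has regret $\Omega(K/\sqrt w)$.

### 1.1 Related Work

**Privacy of internal states.** Pan-privacy requires an algorithm's memory to be private (Dwork et al., 2010). Cheu & Ullman (2021) proved that pan-private learning of noisy parities needs exponentially many samples. This is the closest privacy result. It corresponds to $B=w=0$ in our model, and Section 6 extends its hybrid argument. Beimel et al. (2020) combine local privacy with a curator for a small set of users. Immorlica et al. (2024) study retention limits without differential privacy.

**Memory lower bounds.** Following Raz (2016), Garg et al. (2021) showed that learning $n$-bit parities with bias $\eta$ requires $\Omega(n^2/\eta)$ bits or exponentially many samples. Their conjectured bound $\Omega(n^2/\eta^2)$ was recently proved in arXiv:2612.49123. That result covers learners with bounded *total* memory, and we do not improve it. We allow unbounded memory and identify what it must contain. Remark 3.2 shows that hardness for bounded-memory and pan-private learners does not imply this conclusion. Epasto et al. (2026) prove space lower bounds for private streaming algorithms.

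**Memorization.** Brown et al. (2021) and Attias et al. (2024) give problems in which an accurate *output* must reveal much about its training data. Here the outputs can be private at essentially optimal regret. It is the intermediate states that must reveal the data.

**Borrowed tools.** We use the standard algebraic construction of limited independence (Alon et al., 1986), the small eluder dimension of parities (Li et al., 2022), and decoding by low-degree influences (Khot et al., 2007). Our repeated degree truncation is inspired by Forbes & Kelley (2018). The sequential conditioning in Appendix C follows Rogers et al. (2016).

## 2 PRELIMINARIES

### 2.1 Online RL with General Function Approximation

We consider episodic MDPs with horizon $H$, a fixed initial state, and total reward in $[0,1]$. If $J(\pi)$ is the value of policy $\pi$, the regret is $\mathsf{Reg}(K)=\sum_{k\le K}(J(\pi^\star)-J(\pi^k))$.

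The learner knows a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued action-value functions, of size $N$. Let $\mathcal T_h$ be the optimal Bellman operator and $\mathcal F_{H+1}=\{0\}$. The class is *Bellman complete* if $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$.

Call a sequence of state–action pairs $p_1,p_2,\dots$ $\gamma$-independent at stage $h$ if each $p_k$ has a witness $e=f_h-\mathcal T_hf_{h+1}$, with $f\in\mathcal F$, such that
$$\sum_{i<k}e(p_i)^2\le\gamma^2,\qquad |e(p_k)|>\gamma.$$
The *point-mass Bellman–Eluder dimension* (Jin et al., 2021) is the greatest length of such a sequence, over all $h$ and all $\gamma\ge K^{-1/2}$. We call it the dimension.

We use the following result only for upper bounds.

**Fact 2.1** (Anonymous, 2026, Theorem 5.1 and Proposition D.2)**.** *Let $\mathcal F$ be finite and Bellman complete, with a known dimension bound $d\ge1$. For $0<\varepsilon\le1$ and $0<\delta<1/2$, `Priv-LazyGOLF` has an $(\varepsilon,\delta)$-DP public transcript, is $(\varepsilon,\delta)$-JDP, and has expected regret $\widetilde O(\Gamma\sqrt K)$, where*
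$$\Gamma:=d^{3/4}H^{5/4}\sqrt{(1+\log N)/\varepsilon}.$$

The expectation bound follows by taking failure probability $1/(4K)$. If $K$ does not exceed the algorithm's switching cap $O(dH\log 2K)$, a fixed policy satisfies the same bound.

### 2.2 Memory and Its Privacy

Episode $j$ is governed by the record of user $j$. Two user sequences are $j$-neighbors if they differ only in that record. A random variable $Y$ is *$(\varepsilon,\delta)$-private for user $j$* if, for all $j$-neighbors $U,U'$ and all events $G$,
$$\mathbb P_U(Y\in G)\le e^\varepsilon\,\mathbb P_{U'}(Y\in G)+\delta.$$
JDP requires this, for each $j$, of the outputs outside episode $j$.

The *memory* $S_t$ is everything the learner carries from episode $t$ to episode $t+1$, including published information that it reads back. It takes values in an arbitrary standard Borel space, and $S_0$ is independent of the users. During episode $t+1$, the learner may use $t$, $S_t$, its observations and fresh randomness in any way. Every learner has this form.

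**Definition 2.2** (Limited retention)**.** A learner has *$(B,w)$-retention at level $(\varepsilon,\delta)$* if, for each $t$, its memory is a pair $S_t=(Y_t,C_t)$ such that:

1. $C_t\in\{0,1\}^B$;
2. $Y_t$ is $(\varepsilon,\delta)$-private for every user outside a deterministic set $E_t$ with $|E_t|\le w$.

The size of $Y_t$ is unrestricted, and its privacy is required only one time at a time. The bits $C_t$ may hold adaptively selected records, sketches or secret keys. Taking $E_t$ to be the last $w$ users models a deadline for sanitizing data.

## 3 THE HARD FAMILY

Fix integers $m,r,n$, and define $\eta$, by
$$1\le m\le K,\qquad 2\le r\le K,\qquad n\ge8\log_2K+24,\qquad \eta:=\frac1{8\sqrt m}\Big(\frac mK\Big)^{1/r}.\tag{1}$$
The state space is the field $\mathcal X=\mathbb F_{2^n}$, and the actions are $\pm1$. Put $D=2rn$ and identify $\mathbb F_{2^n}^{2r}$ with $\mathbb F_2^D$ linearly. For $\theta\in\mathbb F_2^D$, define
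$$\phi(x)=(1,x,\dots,x^{2r-1}),\qquad \sigma_\theta(x)=(-1)^{\theta\cdot\phi(x)}.$$

**The MDPs.** The horizon is two and the initial state is $0$. A record is a pair $(x,y)\in\mathcal X\times\{\pm1\}$. The first step gives no reward and moves to $x$, whatever the state and action. At the second step, action $a$ earns $\mathbf 1\{a=y\}$.

Records are i.i.d., with $x$ uniform. In $M_\theta$, the label satisfies $\mathbb E[y\mid x]=\eta\sigma_\theta(x)$. In the null MDP $M_\varnothing$, it is a fair sign independent of $x$. We write $\mathbb E_\theta$ and $\mathbb E_\varnothing$ for the corresponding expectations.

**The class.** Let
$$f^\theta(x,a)=\frac{1+\eta a\sigma_\theta(x)}2,\qquad \mathcal F_1=\Big\{\frac12,\frac{1+\eta}2\Big\},\qquad \mathcal F_2=\Big\{\frac12\Big\}\cup\{f^\theta:\theta\in\mathbb F_2^D\}.$$
Then $\log_2N\le D+2$.

**Lemma 3.1.** *For any feature map $\phi:\mathcal X\to\mathbb F_2^D$, the class $\mathcal F$ is Bellman complete and has dimension at most $D+1$ in $M_\varnothing$ and in every $M_\theta$.*

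The proof is in Appendix A. When $r$ and $n$ are polylogarithmic in $K$ and $\varepsilon$ is constant, Fact 2.1 therefore gives $\widetilde O(\sqrt K)$ regret on this family.

**Remark 3.2** (Why ordinary parities do not suffice)**.** With $\phi(x)=x$, a learner can store only the pairs $(x_{2i-1}+x_{2i},\,y_{2i-1}y_{2i})$, holding at most one unpaired record. These pairs are parity examples of bias $\eta^2$, so $O(n/\eta^4)$ of them identify $\theta$. Yet each paired user's state is independent of the memory. With our features, a sum of a few distinct feature vectors determines its summands, which defeats this strategy.

## 4 OUR APPROACH: DECODING THE MEMORY

The attacker does not try to parse the memory. It resumes the learner from that memory in each $M_\theta$ and measures how well it eventually performs. It then asks which signs $\sigma_\theta(x)$ affect this performance.

### 4.1 Low-Degree Influences

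For functions of $\theta$, let $\langle g,g'\rangle=2^{-D}\sum_\theta g(\theta)g'(\theta)$, with norm $\|\cdot\|$. For $X\subseteq\mathcal X$, let $\sigma_X$ be the function $\theta\mapsto\prod_{x\in X}\sigma_\theta(x)$.

By the Vandermonde determinant, the features of at most $2r$ distinct states are linearly independent over $\mathbb F_{2^n}$, and hence over $\mathbb F_2$. So the functions $\sigma_X$ with $|X|<r$ are orthonormal. Define
$$\mathrm{Inf}_x(g)=\sum_{X\ni x,\ |X|<r}\langle\sigma_X,g\rangle^2.$$
Bessel's inequality gives
$$\sum_{x\in\mathcal X}\mathrm{Inf}_x(g)\le r\|g\|^2.\tag{2}$$

### 4.2 The Decoder

Fix $0\le T<K$. Let $\bar a_s(x)$ be the learner's mean second action in episode $T+1$, given $S_T=s$ and second state $x$. Define
$$\psi_T(\theta,s)=2^{-n}\sum_x\bar a_s(x)\sigma_\theta(x).$$
For $t<T$, let $\psi_t(\theta,s)$ be the expectation of $\psi_T(\theta,S_T)$ when the learner is resumed in $M_\theta$ from $S_t=s$. All these functions take values in $[-1,1]$. The decoder outputs
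$$\mathcal L_t(s)=\{x:\mathrm{Inf}_x(\psi_t(\cdot,s))>\tau\},\qquad \tau:=2^{-11}m/K^2.\tag{3}$$
By (2), every list has size at most
$$\ell:=2^{11}rK^2/m.$$
The *checkpoints* are the times $t_i=\min\{im,T\}$ for $1\le i\le b:=\lceil T/m\rceil$. There are at most $2K/m$ of them.

## 5 THEORETICAL GUARANTEES

**Theorem 5.1** (Reconstruction)**.** *Under (1), suppose a learner satisfies*
$$\max_\theta\mathbb E_\theta\mathsf{Reg}(K)\le\frac{K\eta}4=\frac{\sqrt K}{32}\Big(\frac Km\Big)^{1/2-1/r}.\tag{4}$$
*Then there is $T<K$ for which the decoder (3) satisfies*
$$\mathbb P_\varnothing\Big(\text{at some checkpoint }t,\ \ \#\{j\le t:x_j\in\mathcal L_t(S_t)\}>m\Big)\ge\frac13.$$

The list size does not depend on the length $n$ of a state. For comparison, a list of size $\ell$ chosen independently of the users contains even one of their states with probability at most $K\ell2^{-n}\le2^{-n/2}$.

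**Corollary 5.2.** *Let $n\ge8\log_2K+24$, $\Lambda\ge1$ and $K\ge(32\Lambda)^4$. Suppose an algorithm has expected regret at most $\Lambda\sqrt K$ on every two-step, two-action Bellman-complete problem with dimension and $\log_2N$ at most $8n+2$. Then on one such problem, with uniformly random $n$-bit states, the following holds with probability at least $1/3$. At some episode, its memory determines a list of $O(\Lambda^4K)$ states that contains the states of more than $K/(32\Lambda)^4$ users.*

*Proof.* Apply Lemma 3.1 and Theorem 5.1 with $r=4$ and $m=\lfloor K/(32\Lambda)^4\rfloor$. ∎

For $n=\Theta(\log K)$, any regret bound of the form $\mathrm{poly}(d,\log N,\log K)\sqrt K$ makes $\Lambda$ polylogarithmic. The list then covers a $1/\mathrm{polylog}(K)$ fraction of the users. There are only $O(\Lambda^4)$ checkpoints, so a single snapshot at a suitable fixed time succeeds with probability $\Omega(\Lambda^{-4})$.

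**Theorem 5.3** (Regret under limited retention)**.** *Let $n\ge8\log_2K+24$, $2\le r\le K$ and $0\le\varepsilon\le n/6$. Suppose*
$$m:=\big\lceil8\big(1+B/n+w+K\sqrt\delta\big)\big\rceil\le K.$$
*On the family with these parameters, every learner with $(B,w)$-retention at level $(\varepsilon,\delta)$ has*
$$\max_\theta\mathbb E_\theta\mathsf{Reg}(K)>\frac{\sqrt K}{32}\Big(\frac Km\Big)^{1/2-1/r}.$$
*For $r=\lceil\log_2K\rceil$, the right side is at least $K/(64\sqrt m)$.*

The learner's actions need not be private for this bound to hold.

**Proposition 5.4** (Restarting)**.** *In the setting of Fact 2.1, restart `Priv-LazyGOLF` every $k\le K$ episodes. The resulting learner is $(\varepsilon,\delta)$-JDP and has expected regret $\widetilde O(\Gamma K/\sqrt k)$. It has $(0,k)$-retention at level $(\varepsilon,\delta)$. If a trajectory takes $\beta$ bits, it can also be implemented with $(k\beta,0)$-retention at that level.*

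**Comparison with prior work.** Take $n=\lceil8\log_2K\rceil+24$, $r=\lceil\log_2K\rceil$, constant $\varepsilon\le1$ and $\delta=K^{-2}$. Our trajectories take $n+3$ bits. Over problems with $H=2$, trajectories of this length, and $d,\log N=O(\log^2K)$, the two results give minimax regret
$$\widetilde\Theta\big(K/\sqrt{1+B+w}\big)$$
whenever $m\le K$. So the full archive kept by `Priv-LazyGOLF` can be reduced by at most logarithmic factors without losing its $\widetilde O(\sqrt K)$ guarantee. In tabular RL, by contrast, the locally private learner of Garcelon et al. (2021) has $B=w=0$.

**Remark 5.5** (The attack is constructive)**.** The seminorm $\sqrt{\mathrm{Inf}_x(\cdot)}$ is at most $\|\cdot\|$. Estimate each $\psi_t(\theta,s)$ to within $\sqrt\tau/4$ by simulation, and keep the states whose estimated root influence exceeds $3\sqrt\tau/4$. The resulting list contains $\mathcal L_t(s)$ and has size at most $4\ell$. This takes $\mathrm{poly}(K,2^D)$ simulated episodes, which is $\mathrm{poly}(K)$ for $r=4$ and $n=O(\log K)$.

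### 5.1 Proof Sketch

The likelihood ratio of $M_\theta$ against $M_\varnothing$ is $\prod_j(1+\eta y_j\sigma_\theta(x_j))$. Low regret makes this product correlate with $\psi_T$. We simplify the product one block of $m$ users at a time, keeping a set of at most $m$ tracked users.

**Step 1: Remove high degrees.** The tracked and new users number at most $2m$. Their terms of degree at least $r$ have expected norm at most $(2m\eta^2)^{r/2}$.

**Step 2: Remove unlisted users.** Deleting the users whose states have influence at most $\tau$ changes the correlation by $O(\sqrt{m\tau})$.

**Step 3: Conclude.** Both errors stay small when summed over the blocks. If at most $m$ users survive each time, the final product has bounded norm. It then cannot correlate with $\psi_T$, whose norm is at most $2^{-n/2}$. So more than $m$ users must survive at some checkpoint, with constant probability.

Appendix B gives the full proof. Appendix C proves Theorem 5.3 and Proposition 5.4.

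## 6 EXTENSION TO PROBLEMS SOLVABLE WITH LITTLE MEMORY

The preceding family forces the learner to hold many records. We now show that a sanitization deadline can be equally costly when a few records suffice.

Use the construction of Section 3 with $\phi(x)=x$, $D=n$ and $\eta=1/(2\sqrt w)$. Add to each record a hint $u\in\{0,\pm1\}$, revealed by the terminal state. In $M_\theta$, the hint equals $\sigma_\theta(x)$ with probability $\eta^2$ and is zero otherwise, independently of $y$ given $x$. Terminal states have value zero, so Lemma 3.1 still applies.

**Theorem 6.1.** *Let $1\le w\le K$ and $n\ge8\log_2K+24$. On this family:*

1. *For $0<\varepsilon\le1$, some $(\varepsilon,0)$-JDP learner with $O(n^2/\varepsilon)$ bits of memory has $\max_\theta\mathbb E_\theta\mathsf{Reg}(K)=O(n\sqrt w/\varepsilon)$.*
2. *Let $0\le\varepsilon\le n/6$ and $\delta\le1/(4K)$. If every $S_t$ is $(\varepsilon,\delta)$-private for all users $j\le t-w$, then $\max_\theta\mathbb E_\theta\mathsf{Reg}(K)\ge K/(8\sqrt w)$.*

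The hints are few, but they arrive far apart and must be held together. No lower bound on memory size can give part 2, because of part 1. The proof is in Appendix D.

## 7 CONCLUDING REMARKS

**Scope of the attack.** Reconstruction is proved in $M_\varnothing$, which satisfies the same structural assumptions as the other MDPs. This suffices for the privacy bounds, since privacy must hold for every user sequence. We have not proved reconstruction in the MDPs $M_\theta$.

**Remaining gaps.** The trade-off is tight in $K$, $B$ and $w$ up to logarithms. We do not determine its dependence on small $\varepsilon$, whether the term $K\sqrt\delta$ is necessary, or the best list size when $m$ is polynomially smaller than $K$.

**Encryption.** Theorem 5.3 concerns statistical privacy. A learner can encrypt its archive under a short key held in $C_t$, making $Y_t$ computationally private. Theorem 5.1 still applies to the whole memory, key included.

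## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been independently verified.

## REFERENCES

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

Anonymous. Towards $\sqrt K$ regret for private RL with general function approximation. Submission to ICLR 2027, 2026.

arXiv:2612.49123. An optimal memory lower bound for learning parity with noise. Preprint.

I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.

A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. *ITC*, 2020.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

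A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

C. Dwork, M. Naor, T. Pitassi, G. Rothblum, and S. Yekhanin. Pan-private streaming algorithms. *ICS*, 2010.

A. Epasto, X. Lyu, and P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

E. Garcelon, V. Perchet, C. Pike-Burke, and M. Pirotta. Local differential privacy for regret minimization in reinforcement learning. *NeurIPS*, 2021.

S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

Y. He and X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.

N. Immorlica, B. Lucier, M. Mobius, and J. Siderius. Online algorithms with limited data retention. *FORC*, 2024.

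C. Jin, Q. Liu, and S. Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

G. Vietri, B. Balle, A. Krishnamurthy, and Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. *ICML*, 2020.

## A PROOF OF LEMMA 3.1

The backup $\mathcal T_20$ equals $f^\theta$ in $M_\theta$ and $1/2$ in $M_\varnothing$. For $f_2\in\mathcal F_2$, the function $\max_af_2(\cdot,a)$ is the constant $1/2$ or $(1+\eta)/2$. Hence $\mathcal T_1f_2\in\mathcal F_1$, which proves completeness.

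A residual of constant absolute value can witness only the first point of an independent sequence. All residuals are of this type, except possibly $f^{\theta'}-f^\theta$ at stage two of $M_\theta$. The absolute value of that residual is
$$\eta\,\mathbf 1\{(\theta+\theta')\cdot\phi(x)=1\}.$$
If it witnesses the $k$-th point at scale $\gamma$, then $\gamma<\eta$, so it vanishes at all earlier points. Thus $\phi(x_k)$ lies outside the $\mathbb F_2$-span of the earlier features. This can happen at most $D$ times. ∎

## B PROOF OF THEOREM 5.1

### B.1 From Regret to Correlation

The expected regret of episode $T+1$ in $M_\theta$ is
$$\frac\eta2\big(1-\mathbb E_\theta\psi_T(\theta,S_T)\big).\tag{5}$$
Averaging (4) over $\theta$ and over episodes gives a $T<K$ such that
$$\mathbb E_\varnothing\langle1,\psi_0(\cdot,S_0)\rangle=2^{-D}\sum_\theta\mathbb E_\theta\psi_T(\theta,S_T)\ge\frac12.\tag{6}$$
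Fix this $T$. Orthonormality of the functions $\sigma_{\{x\}}$ gives, for every $s$,
$$\|\psi_T(\cdot,s)\|^2=4^{-n}\sum_x\bar a_s(x)^2\le2^{-n}.\tag{7}$$

For the rest of this appendix, all probabilities and expectations are in $M_\varnothing$. Let $\mathcal H_t$ be generated by the records and memories through episode $t$. Write
$$\chi_j(\theta)=y_j\sigma_\theta(x_j),\qquad \chi_A=\prod_{j\in A}\chi_j.$$
The likelihood ratio of record $j$ in $M_\theta$ against $M_\varnothing$ is $1+\eta\chi_j(\theta)$. The law of $S_j$ given $S_{j-1}$ and record $j$ is the same in every MDP.

Put $t_0=0$, $I_i=\{t_{i-1}+1,\dots,t_i\}$ and $g_i=\psi_{t_i}(\cdot,S_{t_i})$. Then $\|g_i\|\le1$, and a change of measure gives, pointwise in $\theta$,
$$g_{i-1}=\mathbb E\Big[g_i\prod_{j\in I_i}(1+\eta\chi_j)\,\Big|\,\mathcal H_{t_{i-1}}\Big].\tag{8}$$

### B.2 The Tracked Users

The following procedure is used only in the analysis. Start with $J_0=\emptyset$. At each block $i=1,\dots,b$, unless the procedure has stopped:

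1. Set $J_i^+=J_{i-1}\cup I_i$. If two users in $J_i^+$ have the same state, stop. Call this event $\mathsf C_i$.
2. Otherwise set $J_i=\{j\in J_i^+:x_j\in\mathcal L_{t_i}(S_{t_i})\}$. If $|J_i|>m$, stop. Call this event $\mathsf O_i$.

Let $\mathsf A_i$ be the event that the procedure has not stopped by the end of block $i$. Then $\mathsf A_{i-1}$ is the disjoint union of $\mathsf C_i$, $\mathsf O_i$ and $\mathsf A_i$. On $\mathsf A_{i-1}$, the users in $J_{i-1}$ have distinct states and $|J_i^+|\le2m$.

It suffices to prove that $p:=\sum_i\mathbb P(\mathsf O_i)\ge1/3$. Define
$$q_J=\sum_{A\subseteq J,\ |A|<r}\eta^{|A|}\chi_A,\qquad \Phi_i=\mathbb E\big[\mathbf 1_{\mathsf A_i}\langle q_{J_i},g_i\rangle\big],$$
$$\lambda=2m\eta^2=\tfrac1{32}(m/K)^{2/r},\qquad \kappa=e^{\lambda/2}\le1.02.$$
By (6), $\Phi_0\ge1/2$. Whenever $|J|\le2m$,
$$\sum_{A\subseteq J}\eta^{2|A|}\le(1+\eta^2)^{2m}\le\kappa^2.\tag{9}$$
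If the users in $J$ also have distinct states, the terms $\chi_A$ of $q_J$ are orthonormal, so $\|q_J\|\le\kappa$.

### B.3 The Cost of One Block

**Lemma B.1.** *For $1\le i\le b$,*
$$\Phi_{i-1}-\Phi_i\le\lambda^{r/2}+\kappa\big(\mathbb P(\mathsf C_i)+\sqrt{2m\tau}+\mathbb P(\mathsf O_i)\big).$$

*Proof.* On $\mathsf A_{i-1}$, expand
$$q_{J_{i-1}}\prod_{j\in I_i}(1+\eta\chi_j)=\sum_{\substack{A\subseteq J_{i-1}\\|A|<r}}\ \sum_{A'\subseteq I_i}\eta^{|A|+|A'|}\chi_A\chi_{A'}=q_{J_i^+}+R_i,\tag{10}$$
where $R_i$ collects the terms with $|A|+|A'|\ge r$. The function $\mathbf 1_{\mathsf A_{i-1}}q_{J_{i-1}}$ is $\mathcal H_{t_{i-1}}$-measurable. Therefore (8) gives
$$\begin{aligned}\Phi_{i-1}-\Phi_i={}&\mathbb E[\mathbf 1_{\mathsf A_{i-1}}\langle R_i,g_i\rangle]+\mathbb E[\mathbf 1_{\mathsf C_i}\langle q_{J_i^+},g_i\rangle]\\&+\mathbb E[\mathbf 1_{\mathsf O_i\cup\mathsf A_i}\langle q_{J_i^+}-q_{J_i},g_i\rangle]+\mathbb E[\mathbf 1_{\mathsf O_i}\langle q_{J_i},g_i\rangle].\end{aligned}\tag{11}$$

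*The first two terms.* Let $\mathcal G$ be generated by $\mathcal H_{t_{i-1}}$ and the states $(x_j)_{j\in I_i}$. Given $\mathcal G$, the labels in $I_i$ are independent fair signs.

Two terms of (10) with different $A'$ therefore have inner product of conditional mean zero. Two terms with the same $A'$ and different $A$ are orthogonal, because $\chi_{A'}^2=1$ and the states in $J_{i-1}$ are distinct. Hence, on $\mathsf A_{i-1}$,
$$\mathbb E[\|R_i\|^2\mid\mathcal G]\le\sum_{k\ge r}\binom{2m}k\eta^{2k}\le\sum_{k\ge r}\frac{\lambda^k}{k!}\le\lambda^r,\qquad \mathbb E[\|q_{J_i^+}\|^2\mid\mathcal G]\le\kappa^2.$$
Here we used $\lambda\le1$ and $r\ge2$. Both $\mathsf A_{i-1}$ and $\mathsf C_i$ belong to $\mathcal G$, and $\|g_i\|\le1$ always. By Cauchy–Schwarz and Jensen's inequality, the first two terms of (11) are at most $\lambda^{r/2}$ and $\kappa\,\mathbb P(\mathsf C_i)$.

*The third term.* On $\mathsf O_i\cup\mathsf A_i$, the states in $J_i^+$ are distinct. Distinct sets $A\subseteq J_i^+$ thus give distinct sets $X(A)=\{x_j:j\in A\}$, and $\chi_A=\pm\sigma_{X(A)}$. Every term of $q_{J_i^+}-q_{J_i}$ involves a user in $J_i^+\setminus J_i$. Cauchy–Schwarz, (9) and (3) give
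$$|\langle q_{J_i^+}-q_{J_i},g_i\rangle|\le\kappa\Big(\sum_{j\in J_i^+\setminus J_i}\mathrm{Inf}_{x_j}(g_i)\Big)^{1/2}\le\kappa\sqrt{2m\tau}.$$

*The fourth term.* On $\mathsf O_i$, we have $\|q_{J_i}\|\le\kappa$, so this term is at most $\kappa\,\mathbb P(\mathsf O_i)$. ∎

### B.4 Completing the Proof

Our parameters satisfy $\lambda^{r/2}\le m/(32K)$, $\sqrt{2m\tau}=m/(32K)$ and $b\le2K/m$.

The events $\mathsf C_i$ are disjoint, and each implies that two users share a state. Their total probability is therefore at most $K^22^{-n}\le2^{-24}$. By (7), $\Phi_b\le\kappa2^{-n/2}\le\kappa2^{-12}$. Summing Lemma B.1 over the blocks yields
$$\frac12\le\Phi_0\le\frac1{16}+1.02\Big(2^{-24}+\frac1{16}+p+2^{-12}\Big).$$
This forces $p>1/3$. ∎

## C THE RETENTION TRADE-OFF

### C.1 Proof of Theorem 5.3

We work in $M_\varnothing$ and show that the conclusion of Theorem 5.1 fails for every $T$. Fix a checkpoint $t$ and write $Y=Y_t$. For $j\le t$, let
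$$\rho_j(x)=\mathbb P(x_j=x\mid Y,x_1,\dots,x_{j-1}).$$
Call user $j$ *conspicuous* if $\rho_j(x_j)>2e^\varepsilon2^{-n}$.

**Step 1: Few users are conspicuous.** Fix $j\notin E_t$. Let $\mu$ be the joint law of $x_j$ and $(Y,x_{<j})$, and let $\nu$ be the product of these two marginals.

Apply privacy to replacing $x_j$ by an independent uniform state, and average over all records. Since the records are independent, this gives $\mu(G)\le e^\varepsilon\nu(G)+\delta$ for every event $G$.

The density $d\mu/d\nu$ equals $2^n\rho_j(x_j)$. If $G$ is the event that $j$ is conspicuous, then $e^\varepsilon\nu(G)\le\mu(G)/2$, and so $\mu(G)\le2\delta$.

By Markov's inequality, except with probability $8K\delta/m$, fewer than $m/4$ users outside $E_t$ are conspicuous. Since $w\le m/8$, fewer than $m/2$ users are then conspicuous in total.

**Step 2: Few other users are listed.** Fix $c\in\{0,1\}^B$. Let $F_j(c)$ be the event that $j$ is not conspicuous and $x_j\in\mathcal L_t(Y,c)$. This event is determined by $(Y,x_{\le j})$, and
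$$\mathbb P(F_j(c)\mid Y,x_{<j})\le\xi:=2e^\varepsilon\ell2^{-n}.$$
We have $2K\ell\le2^{12}K^4\le2^{n/2}$ and $e^\varepsilon\le2^{n/4}$. Hence $K\xi\le2^{-n/4}$.

By successive conditioning, any $k$ specified events $F_j(c)$ all occur with probability at most $\xi^k$. Take $k=\lceil m/2\rceil$, and apply a union bound over $c$ and over sets of $k$ users. The probability that some $c$ lists at least $m/2$ inconspicuous users is at most
$$2^B(K\xi)^k\le2^{B-nm/8}\le2^{-n}.$$
This covers the actual value $c=C_t$, however it depends on $Y$ and the data.

**Step 3: Sum over checkpoints.** The probability that some checkpoint lists more than $m$ users is at most
$$\frac{2K}m\Big(\frac{8K\delta}m+2^{-n}\Big)\le\frac14+K2^{-n}<\frac13.$$
By Theorem 5.1, inequality (4) fails. Finally, $(m/K)^{1/r}\ge1/2$ when $r=\lceil\log_2K\rceil$. ∎

### C.2 Proof of Proposition 5.4

Run independent copies of the algorithm on consecutive blocks of $k$ users, and erase the memory after each block. The dimension at scale $k^{-1/2}$ is at most that at scale $K^{-1/2}$. Fact 2.1 therefore bounds the expected regret by $\lceil K/k\rceil\,\widetilde O(\Gamma\sqrt k)$. Each user affects only one copy, so the learner is JDP.

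The memory depends only on the users of the current block. Exempting them gives $(0,k)$-retention.

For the second implementation, store the current block's trajectories in $C_t$ and its public transcript in $Y_t$. The transcript is private by Fact 2.1. The algorithm's only other persistent variable is the noisy threshold of its active `AboveThreshold` call.

Given the trajectories and the transcript, this threshold has a known conditional law: its Laplace prior, reweighted by the probability of that call's recorded negative answers. Draw the threshold from this law in each episode, and discard it afterwards. By induction on episodes, the joint law of trajectories and transcript is unchanged for every user sequence. ∎

## D PROOF OF THEOREM 6.1

### D.1 The Small-Memory Learner

Let $L=\lceil32n/\varepsilon\rceil$. Play a fixed policy for the first $\min\{K,8wL\}$ episodes. During this phase, store the first $L$ pairs $(x,u)$ with $u\ne0$, or all such pairs if there are fewer.

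Let $v(\theta')$ count the stored pairs with $u\ne\sigma_{\theta'}(x)$. Sample $\hat\theta$ with probability proportional to $e^{-\varepsilon v(\hat\theta)/2}$, and play $\sigma_{\hat\theta}$ in all remaining episodes. The memory has $O(nL)$ bits.

Replacing one user removes at most one stored pair and inserts at most one. Each $v(\theta')$ thus changes by at most one. The exponential mechanism (McSherry & Talwar, 2007) makes $\hat\theta$ $(\varepsilon,0)$-DP. Each action depends only on $\hat\theta$ and the current user's state, which gives JDP.

The first phase costs at most $8wL\eta=4L\sqrt w$. If it ends before episode $K$, the expected number of nonzero hints in it is $2L$. Three failures are then possible:

- Fewer than $L$ pairs are stored. By Chernoff's bound, this has probability at most $e^{-L/4}$.
- Some $\theta'\ne\theta$ has $v(\theta')<L/4$. It violates each stored pair independently with probability $1/2$, so this has probability at most $2^ne^{-L/8}$.
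- Neither of these occurs, but $\hat\theta\ne\theta$. Since $v(\theta)=0$, this has probability at most $2^ne^{-\varepsilon L/8}$.

The total is at most $2^{-n}\le1/K$. The expected regret is therefore at most $4L\sqrt w+1$. ∎

### D.2 The Lower Bound

Define the null law by generating $(y,u)$ with an independent fair sign in place of $\sigma_\theta(x)$. The likelihood ratio of record $j$ is then
$$Z_j(\theta)=1+c_j\sigma_\theta(x_j),\qquad c_j=\begin{cases}\eta y_j,&u_j=0,\\u_j,&u_j\ne0.\end{cases}$$
Under the null law, $c_j$ is independent of $x_j$, with $|c_j|\le1$, mean zero, and second moment at most $2\eta^2$. So any product $W$ of at most $w$ specified factors $Z_j$ satisfies
$$\mathbb E_\varnothing\|W\|\le(1+2\eta^2)^{w/2}\le e^{1/4}<4/3.\tag{12}$$

Fix any $T<K$ and define $\psi_t$ as in Section 4.2. The functions $\sigma_{\{x\}}$ are still orthonormal, so (5) and (7) hold. For $0\le i\le i^*:=\max\{0,T-w\}$, let
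$$h_i=\mathbb E_\varnothing\Big\langle\prod_{i<j\le T}Z_j,\ \psi_T(\cdot,S_T)\Big\rangle.$$
Then $h_0=2^{-n}\sum_\theta\mathbb E_\theta\psi_T(\theta,S_T)$. By (7) and (12), $h_{i^*}\le\frac43\,2^{-n/2}$.

For $1\le i\le i^*$, put $W_i=\prod_{i<j\le i+w}Z_j$. Integrating out the episodes after $i+w$, as in (8), gives
$$h_{i-1}-h_i=\mathbb E_\varnothing\big[c_i\langle\sigma_{\{x_i\}},\,W_i\,\psi_{i+w}(\cdot,S_{i+w})\rangle\big].$$
Condition on all records except record $i$. This fixes $W_i$ and the function
$$G(x,s)=|\langle\sigma_{\{x\}},W_i\,\psi_{i+w}(\cdot,s)\rangle|.$$
We have $0\le G\le\|W_i\|$. By Bessel's inequality, for every $s$, the mean of $G(x,s)$ over uniform $x$ is at most $2^{-n/2}\|W_i\|$.

The memory $S_{i+w}$ is private for user $i$. Compare it with the memory generated from an independent copy of record $i$, which is independent of $x_i$. This bounds the conditional expectation of $G(x_i,S_{i+w})$ by $(e^\varepsilon2^{-n/2}+\delta)\|W_i\|$.

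Summing over $i$ and using (12),
$$h_0\le\frac43K\big(e^\varepsilon2^{-n/2}+\delta\big)\le\frac43\Big(\frac1{64}+\frac14\Big)<\frac12.$$
By (5), every episode has expected regret at least $\eta/4$ on average over $\theta$. Some $\theta$ therefore has expected regret at least $K\eta/4=K/(8\sqrt w)$. ∎
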